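# On the solution selected by averaging in monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner loop of the projected averaging Tikhonov algorithm of Lampariello, Priori and Sagratella averages projection steps with stepsizes $a/k^\alpha$. We ask whether the averages converge when these stepsizes are not square summable, and to which solution. For $\alpha=1/2$ we prove convergence for every monotone Lipschitz problem on a compact convex set with semialgebraic data defined over the rationals. The limit is governed by a hidden upper-level problem: unless the projection steps themselves converge, it is the centre of an orbit that cannot be enlarged. Convergence can fail for $C^\infty$ data in $\mathbb R^3$ and, for every rational $\alpha<1/2$, for polynomial data in $\mathbb R^4$.

## 1 Introduction

A nested variational inequality (VI) is a VI with map $G$ posed on the solution set of another VI with map $F$. Lampariello, Priori and Sagratella [14] solve it under plain monotonicity by their Projected Averaging Tikhonov Algorithm (PATA). Its inner loop takes projection steps for $F+G/\tau$ and averages them. Since $G$ is only monotone, this subproblem may have many solutions, and an example in [14] shows that the projection steps can circle forever. We ask what they circle around: *do the averages converge, and which solution do they select?*

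For square summable stepsizes, convergence is a classical result of Bruck [9]; see also [17]. It rests on the convergence of the distance to each solution, as do recent ergodic results for nested problems [12]. The usual stepsizes for gap estimates, of order $1/\sqrt k$ [16], are not square summable. They are the ones in the complexity theorems of [14], whose experiments also use $k^{-1/4}$. For such stepsizes, as far as we know, the existing theory shows only that the limit points of the averages are solutions.

It is well known that explicit steps drift outward in zero-sum games [1]. For smooth unconstrained problems, this drift has been described by modified differential equations [15, 19]. Stochastic approximation theory [2, 13] confines the iterates to a chain transitive set of the underlying flow, which may be the whole feasible set. None of these results determines the limit of the averages.

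We show that, for every monotone Lipschitz problem on a compact convex set, the drift acts asymptotically as a projected gradient method that *maximizes* a convex quadratic function over a convex set. From this we obtain convergence of the whole averaged sequence at the critical exponent $1/2$, together with a selection rule. Two counterexamples show that the exponent cannot be lowered and that smoothness cannot replace semialgebraicity.

## 2 Problem definition and motivation

We write $\mathrm{SOL}(\Phi,Y)$ for the set of $x\in Y$ such that $\langle\Phi(x),y-x\rangle\ge0$ for all $y\in Y$. We denote the Euclidean projection by $P_Y$ and the normal cone by $N_Y$. Fix $\tau>0$ and put $\Phi\triangleq F+G/\tau$. Starting from $y^0\in Y$, the inner loop of PATA is

$$
y^{k+1}=P_Y\big(y^k-\gamma_k\Phi(y^k)\big),\qquad z^k=\frac{\sum_{j=0}^k\gamma_jy^j}{\sum_{j=0}^k\gamma_j}. \tag{1}
$$

The version of PATA in [14, Theorem 3] consists of this loop alone, with integer $\tau$ and $\gamma_k=\min\{1,1/(2\sqrt k)\}$. For $G=0$, iteration (1) is the classical averaged projection method.

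Our standing assumptions are:

- **(A1)** $\Phi$ is monotone and Lipschitz continuous on $Y$;
- **(A2)** $Y\subseteq\mathbb R^n$ is nonempty, convex and compact;
- **(A3)** $\gamma_k\in(0,1]$ is nonincreasing, $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$.

Under these assumptions, the proof of [14, Theorem 1] shows that

$$
\text{every limit point of }\{z^k\}\text{ belongs to }\mathrm{SOL}(\Phi,Y). \tag{2}
$$

That proof also states that $\{z^k\}$ converges. It needs only (2), so the theorem is unaffected by our counterexamples.

The main result uses one more assumption:

- **(A4)** the set $\{(y,\Phi(y)):y\in Y\}$ is a finite Boolean combination of polynomial inequalities with rational coefficients.

This covers, for instance, all matrix games and affine VIs on polytopes with rational data. If real coefficients are allowed, we just call the data *semialgebraic*.

For $\gamma_k=\min\{1,a/k^\alpha\}$ with $a>0$, the picture is as follows:

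- if $1/2<\alpha\le1$, then $\{z^k\}$ always converges [9];
- if $\alpha=1/2$, it converges under (A4) (Theorem 2), but not for all $C^\infty$ data (Theorem 3);
- if $0<\alpha<1/2$ is rational, it may fail to converge even under (A4) (Theorem 4).

We use three standard tools.

- **(T1)** A set defined by a first-order formula from semialgebraic sets is semialgebraic, and rationality of the coefficients is preserved (Tarski–Seidenberg, [3]).
- **(T2)** Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|\le C|f|^\kappa$ for some $C,\kappa>0$ [3, Corollary 2.6.7].
- **(T3)** Let $K$ be compact, convex and semialgebraic, let $h$ be a polynomial, and let $\nabla h(v)\in N_K(v)$. Then there are $C$ and $\theta\in[1/2,1)$ such that $|h(u)-h(v)|^\theta\le C\operatorname{dist}(\nabla h(u),N_K(u))$ for $u\in K$ near $v$ [4, Theorem 3.1].

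Throughout, $R\ge\max_Y\|\Phi\|$ is a positive integer. The letter $C$ and the symbol $O(\cdot)$ refer to constants that do not depend on iteration indices or time.

## 3 A hidden upper-level problem

The operator $M\triangleq\Phi+N_Y$ is maximal monotone [18]. By [8, Theorem 3.1], each $y\in Y$ starts a unique Lipschitz trajectory $y(t)=S_ty$ of the inclusion $-\dot y\in M(y)$. Moreover, $\|\dot y\|\le R$ and each $S_t$ is nonexpansive. Define

$$
K\triangleq\bigcap_{t\ge0}S_t(Y),\qquad \Omega(T)\triangleq\max_{y\in Y}\operatorname{dist}(S_Ty,K).
$$

The sets $S_t(Y)$ are compact and decreasing. Hence $K$ is nonempty and compact, $S_t(K)=K$, and $\Omega(T)\downarrow0$. Every trajectory defined for all $t\in\mathbb R$ lies in $K$. In particular, so does every solution of the VI.

The next result adapts the description of limit sets by Dafermos and Slemrod [11] to the whole set $K$.

**Proposition 1.** *Under (A1)–(A2), $K$ is convex and its relative interior contains a solution. Move the origin to this solution and let $V\triangleq\operatorname{span}K$. There is a skew-symmetric matrix $A=P_VAP_V$ such that $S_tv=e^{-tA}v$ on $K$. With the monotone map $\Psi(y)\triangleq\Phi(y)-Ay$, we have:*

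*(i) $K=\{v: e^{-tA}v\in\mathrm{SOL}(\Psi,Y)\text{ for all }t\in\mathbb R\}$;*

*(ii) $P_V\Psi(v)=0$ for all $v\in K$;*

*(iii) $\mathrm{SOL}(\Phi,Y)=K\cap\ker A$.*

*Proof.* A nonexpansive map of a compact metric space onto itself is an isometry [10, Theorem 1.6.15], so $S_t$ is isometric on $K$. For a convex combination $v=\sum\lambda_iv_i$ of points of $K$,

$$
\begin{aligned}
\Big\|S_tv-\sum_i\lambda_iS_tv_i\Big\|^2&=\sum_i\lambda_i\|S_tv-S_tv_i\|^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|S_tv_i-S_tv_j\|^2\\
&\le\sum_i\lambda_i\|v-v_i\|^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|v_i-v_j\|^2=0.
\end{aligned}
$$

Thus $S_t$ is affine on $\operatorname{conv}K$ and maps it onto itself, which gives $\operatorname{conv}K=K$. The centroid of $K$ is fixed by every $S_t$, so it is a solution. With the origin there, the maps $S_t|_K$ extend to a continuous semigroup of orthogonal maps of $V$. This gives $A$, which we extend by zero on $V^\perp$.

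For $v\in K$ we have $Ae^{-tA}v\in M(e^{-tA}v)$ for almost all $t>0$. The graph of $M$ is closed, so $Av\in M(v)$, that is, $v\in\mathrm{SOL}(\Psi,Y)$. Since $e^{-tA}K=K$, one inclusion in (i) follows. Conversely, if $v$ belongs to the right-hand side of (i), then $e^{-tA}v$ is a trajectory defined on $\mathbb R$, so $v\in K$.

If $v$ is in the relative interior of $K$, the inequalities $\langle\Psi(v),u-v\rangle\ge0$ for $u\in K$ give $P_V\Psi(v)=0$. Continuity yields (ii). Finally, (iii) holds because the solutions are the rest points of the flow. $\square$

We keep this origin in Section 4 and in the Appendix. Set

$$
Q\triangleq\tfrac12A^\top A,\qquad h(v)\triangleq\tfrac14\|Av\|^2,
$$

so that $\nabla h(v)=Qv$. The *hidden problem* is to maximize $h$ over $K$. Its stationary points form the compact set

$$
X^*\triangleq\{v\in K:\langle Qv,u-v\rangle\le0\ \ \forall u\in K\}=\mathrm{SOL}(-Q,K).
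$$

The objects $K$, $h$ and $X^*$ are invariant under $e^{-tA}$. By (iii), the solutions of the original VI are exactly the *minimizers* of $h$ on $K$.

To compare (1) with the hidden problem, we undo the rotation. Let

$$
t_k\triangleq\sum_{j<k}\gamma_j,\qquad x^k\triangleq e^{t_kA}y^k,\qquad d_k\triangleq\operatorname{dist}(y^k,K)=\operatorname{dist}(x^k,K).
$$

**Proposition 2.** *Let (A1)–(A3) hold, and let $l<m$ satisfy $\sum_{k=l}^{m-1}\gamma_k^2\le2$. Define*

$$
u^l=P_K(x^l),\qquad u^{k+1}=P_K\big(u^k+\gamma_k^2Qu^k\big). \tag{3}
$$

*Then $\|x^k-u^k\|^2\le C\big(\gamma_l+\max_{l\le j\le m}d_j\big)$ for $l\le k\le m$.*

*Proof.* Let $\varepsilon=\gamma_l+\max_{l\le j\le m}d_j$. Put $v^k=e^{-t_kA}u^k\in K$ and $\Delta^k=y^k-v^k$. Then $\|\Delta^k\|=\|x^k-u^k\|$ and $\|\Delta^{k+1}-\Delta^k\|\le C\gamma_k$.

Fix $k\in[l,m)$, and write $\gamma=\gamma_k$ and $U=e^{-\gamma A}=I-\gamma A-\gamma^2Q+O(\gamma^3)$. The two projection steps read

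$$
\begin{aligned}
y^{k+1}&=Uy^k+\gamma^2Qy^k-\gamma\big(\Psi(y^k)+\nu\big)+O(\gamma^3),&&\nu\in N_Y(y^{k+1}),\\
v^{k+1}&=Uv^k+\gamma^2Qv^k-\gamma^2\mu+O(\gamma^3),&&\mu\in N_K(v^{k+1}),
\end{aligned}
$$

where $\|\mu\|\le\|Qu^k\|\le C$. We have $\langle\nu,\Delta^{k+1}\rangle\ge0$ and $\langle\mu,\Delta^{k+1}\rangle\le\|\mu\|d_{k+1}$. As $U$ is orthogonal,

$$
\begin{aligned}
\tfrac12\|\Delta^{k+1}\|^2-\tfrac12\|\Delta^k\|^2&\le\langle\Delta^{k+1}-U\Delta^k,\Delta^{k+1}\rangle\\
&\le\gamma^2\langle Q\Delta^k,\Delta^k\rangle-\gamma\langle\Psi(y^k),\Delta^{k+1}\rangle+C\gamma^2\varepsilon.
\end{aligned} \tag{4}
$$

Put $b_k=\langle P_V\Psi(y^k),\Delta^k\rangle$. By Proposition 1(ii), $\|P_V\Psi(y^k)\|\le Cd_k$, so $|b_k|\le C\varepsilon$. Also $\|(I-P_V)\Delta^{k+1}\|\le d_{k+1}$. Since $v^{k+1}\in\mathrm{SOL}(\Psi,Y)$ and $\Psi$ is monotone, $\langle\Psi(y^{k+1}),\Delta^{k+1}\rangle\ge0$. Splitting along $V$ and $V^\perp$, we obtain

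$$
-\langle\Psi(y^k),\Delta^{k+1}\rangle\le\langle\Psi(y^{k+1})-\Psi(y^k),\Delta^{k+1}\rangle\le b_{k+1}-b_k+C\gamma\varepsilon.
$$

The stepsizes are nonincreasing, so summation by parts gives $\big|\sum_{j=l}^{k-1}\gamma_j(b_{j+1}-b_j)\big|\le2\gamma_l\max_{l\le j\le m}|b_j|$. Summing (4) and using $\|\Delta^l\|=d_l$, we find

$$
\|\Delta^k\|^2\le C\varepsilon+2\|Q\|\sum_{j=l}^{k-1}\gamma_j^2\|\Delta^j\|^2\qquad(l\le k\le m).
$$

The discrete Gronwall inequality completes the proof. $\square$

Iteration (3) is the projected gradient method for the hidden problem, with stepsizes $\gamma_k^2$. It runs for an infinite amount of time exactly when Bruck's condition $\sum\gamma_k^2<\infty$ fails.

## 4 Main convergence properties

Proposition 2 is useful once $d_k$ is small. The following estimate is proved in the Appendix.

**Proposition 3.** *Under (A1)–(A3), $d_k\to0$. If also (A4) holds and $\gamma_k=\min\{1,a/\sqrt k\}$, then $d_k\le Ck^{-\kappa}$ for some $\kappa>0$.*

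We split the iterations into blocks. Let $k_0=0$, and let $k_{i+1}$ be the first index with $\sum_{k_i\le k<k_{i+1}}\gamma_k^2\ge1$. This sum is at most $2$. Put

$$
\xi_i\triangleq P_K(x^{k_i}),\qquad\varepsilon_i\triangleq\Big(\gamma_{k_i}+\sup_{k\ge k_i}d_k\Big)^{1/2},\qquad\sigma(u)\triangleq\operatorname{dist}(Qu,N_K(u)).
$$

By Proposition 3, $\varepsilon_i\to0$.

**Lemma 1.** *There are $\delta_i\ge0$ and $\eta_i\in K$ such that*

$$
\|x^k-\xi_i\|\le C(\sqrt{\delta_i}+\varepsilon_i)\qquad(k_i\le k\le k_{i+1}), \tag{5}
$$

$$
h(\xi_{i+1})\ge h(\xi_i)+\delta_i-C\varepsilon_i, \tag{6}
$$

$$
\|\eta_i-\xi_i\|+\sigma(\eta_i)\le C\sqrt{\delta_i},\qquad0\le h(\eta_i)-h(\xi_i)\le\delta_i. \tag{7}
$$

*In particular, along any subsequence with $\delta_i\to0$, all limit points of $\{\xi_i\}$ lie in $X^*$.*

*Proof.* Run (3) on the $i$th block and set $\delta_i=h(u^{k_{i+1}})-h(\xi_i)$. Convexity of $h$ and the projection inequality give

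$$
h(u^{k+1})-h(u^k)\ge\langle Qu^k,u^{k+1}-u^k\rangle\ge\|u^{k+1}-u^k\|^2/\gamma_k^2.
$$

By the Cauchy–Schwarz inequality, $\sum\|u^{k+1}-u^k\|\le\sqrt{2\delta_i}$ over the block. Together with Proposition 2, this gives (5). Proposition 2 also gives $\|\xi_{i+1}-u^{k_{i+1}}\|\le C\varepsilon_i$, hence (6).

Since $\sum\gamma_k^2\ge1$ over the block, some $k$ in it satisfies $\|u^{k+1}-u^k\|/\gamma_k^2\le\sqrt{\delta_i}$. We have $Qu^k-(u^{k+1}-u^k)/\gamma_k^2\in N_K(u^{k+1})$, so $\eta_i=u^{k+1}$ satisfies (7). The last claim follows because the graph of $N_K$ is closed. $\square$

Our first theorem holds for all stepsizes in (A3). Its proof is the critical value argument of stochastic approximation [2], applied on the time scale $\sum\gamma_k^2$.

**Theorem 1.** *Let (A1)–(A3) hold, and suppose that $h(X^*)$ has empty interior. Then $h(y^k)$ converges and $\operatorname{dist}(y^k,X^*)\to0$. For semialgebraic data, $h(X^*)$ is finite, so the conclusion holds.*

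*Proof.* Suppose that $\liminf h(\xi_i)<b<\limsup h(\xi_i)$. Then $h(\xi_i)\ge b>h(\xi_{i+1})$ for infinitely many $i$. For these indices, (6) gives $(h(\xi_i)-b)+\delta_i\le C\varepsilon_i\to0$. Both terms are nonnegative, so $b\in h(X^*)$ by Lemma 1. This cannot hold for a whole interval of values $b$. Hence $h(\xi_i)$ converges, and $\delta_i\to0$ by (6). The first claim now follows from (5), Lemma 1 and the invariance of $h$ and $X^*$.

For semialgebraic data, $K$ is semialgebraic by Lemma 2 in the Appendix. By (T3), $h$ is locally constant on the compact set $X^*$. $\square$

The selection rule is explicit when $A$ has rank two, as is always the case if $n\le3$ and $A\ne0$. The orbits in $K$ are then circles parallel to $E=\operatorname{range}A$. By convexity, their centres lie in $K\cap\ker A=\mathrm{SOL}(\Phi,Y)$. Let $\rho(s)$ be the largest radius of an orbit in $K$ centred at the solution $s$.

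**Corollary 1.** *Let (A1)–(A3) hold and $\operatorname{rank}A=2$. Then either $\operatorname{dist}(y^k,\mathrm{SOL}(\Phi,Y))\to0$ or $\operatorname{dist}(z^k,\arg\max\rho)\to0$.*

*Proof.* Here $Q$ is a positive multiple of $P_E$, and $P_E(K)$ is a disc of radius $\rho^*=\max\rho$. Hence $X^*=\{v\in K:\|P_Ev\|\in\{0,\rho^*\}\}$, and Theorem 1 applies. If $\|P_Ey^k\|\to0$, the first alternative holds. Otherwise the limit points of $P_{\ker A}y^k$ lie in the compact convex set $\arg\max\rho$, and so do those of $P_{\ker A}z^k$. By (2), the limit points of $z^k$ lie in $\ker A$. $\square$

We now come to the main result.

**Theorem 2.** *Let (A1), (A2) and (A4) hold, and let $\gamma_k=\min\{1,a/\sqrt k\}$ with $a>0$. For every $y^0\in Y$ there is $v^*\in X^*$ such that*

$$
\|y^k-e^{-t_kA}v^*\|\to0,\qquad z^k\to z^*\triangleq P_{\ker A}v^*\in\mathrm{SOL}(\Phi,Y).
$$

*The speed $\|Av^*\|$ of the limit orbit belongs to a finite set that depends on neither $y^0$ nor $a$. If $Av^*=0$, then $y^k\to z^*$. Otherwise the limit orbit cannot be enlarged, even after moving its centre:*

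$$
s+r(v^*-z^*)\notin K\qquad\text{for all }s\in\mathrm{SOL}(\Phi,Y),\ r>1. \tag{8}
$$

*Proof.* For $i\ge1$ we have $i\le\sum_{k<k_i}\gamma_k^2\le1+a^2(1+\ln k_i)$, so $k_i$ grows at least geometrically. By Proposition 3, $\varepsilon_i\le Cq^i$ for some $q\in(0,1)$. By Theorem 1 and its proof, $h(\xi_i)$ has a limit $h^*$, and (6) gives $\sum\delta_i<\infty$.

By (7), the limit points of $\{\eta_i\}$ form a compact subset of $X^*$ on which $h=h^*$. Cover it by finitely many of the neighbourhoods in (T3). This gives $\theta\in[1/2,1)$ such that, for large $i$,

$$
|h^*-h(\eta_i)|^\theta\le C\sigma(\eta_i)\le C\sqrt{\delta_i}.
$$

Put $\tilde\delta_i=\delta_i+q^i$ and $r_i=\sum_{j\ge i}\tilde\delta_j$. Summing (6) and using (7), we get, for large $i$,

$$
r_i\le h^*-h(\xi_i)+Cq^i\le|h^*-h(\eta_i)|+C\tilde\delta_i\le C\tilde\delta_i^{\,1/(2\theta)}.
$$

By concavity,

$$
r_i^{1-\theta}-r_{i+1}^{1-\theta}\ge(1-\theta)r_i^{-\theta}\tilde\delta_i\ge C^{-1}\tilde\delta_i^{\,1/2}.
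$$

Thus $\sum\sqrt{\delta_i}<\infty$. By (5) and the nonexpansiveness of $P_K$, we have $\sum\|\xi_{i+1}-\xi_i\|<\infty$. So $\xi_i$ converges to some $v^*$, which lies in $X^*$ by Lemma 1. Then (5) gives $x^k\to v^*$, which is the first limit.

It follows that $P_{\ker A}y^k=P_{\ker A}x^k\to z^*$, and hence $P_{\ker A}z^k\to z^*$. By (2) and Proposition 1(iii), $z^k\to z^*$ and $z^*$ is a solution. The finiteness claim is part of Theorem 1. If $Av^*=0$, the first limit reads $y^k\to v^*=z^*$.

Finally, let $Av^*\ne0$ and suppose that $u=s+r(v^*-z^*)\in K$ for a solution $s$. Since $Qv^*\perp\ker A$, stationarity gives $0\ge\langle Qv^*,u-v^*\rangle=2(r-1)h(v^*)$. Hence $r\le1$. $\square$

The matrix $A$ also clarifies the role of the monotone plus assumption discussed in [14]. By Proposition 1(ii), $\langle\Phi(v)-\Phi(0),v\rangle=\langle Av,v\rangle=0$ on $K$. If $\Phi$ is monotone plus, it is therefore constant on $K$, and $A=0$. In that case Theorem 2 gives convergence without averaging.

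## 5 Examples and counterexamples

We first illustrate the selection rule. Consider matching pennies in which the first player may also abstain:

$$
B=\begin{pmatrix}1&-1\\-1&1\\0&0\end{pmatrix},\qquad\Phi(p,q)=(Bq,-B^\top p),
$$

where $Y$ is the product of the two unit simplices. Use the coordinates $u_1=p_1-p_2$, $u_2=q_1-q_2$ and $s=p_1+p_2$. Then $Y=\{|u_1|\le s\le1,\ |u_2|\le1\}$, and the unconstrained flow is $\dot u_1=-2u_2$, $\dot u_2=2u_1$, $\dot s=0$.

The circular orbits contained in $Y$ fill the set $\{\|u\|\le s\le1\}$, which has interior in $Y$. By Proposition 1, this set is $K$. The equilibria are the points with $u=0$, so every probability $1-s$ of abstaining is optimal. The largest orbit is at $s=1$.

Take $\gamma_k=\min\{1,a/\sqrt k\}$, and let $y^0$ be any point other than an equilibrium. We claim that $y^k$ does not converge to an equilibrium $v$. Note that $\langle\Phi(y),y-v\rangle=0$ on $Y$. Near the origin, $Y-v$ coincides with a convex cone. If $y^k\to v$, projection onto this cone gives $\langle y^{k+1}-v,y^k-v\rangle\ge\|y^k-v\|^2$ for large $k$, which forces $y^k=v$ eventually. But by the projection inequality, $y^{k+1}=v$ implies $y^k=v$. This proves the claim.

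Theorem 2 now yields

$$
z^k\to\big((\tfrac12,\tfrac12,0),(\tfrac12,\tfrac12)\big).
$$

Thus the method forgets its starting point and selects the equilibrium that never abstains. By contrast, with square summable stepsizes and a start close enough to an interior equilibrium, the projection is never active and $s$ keeps its initial value.

We turn to the counterexamples, identifying $\mathbb R^2$ with $\mathbb C$. Both fit the setting of [14], with $F=\Phi$ and $G=0$. The first uses nested convex sets with alternating tilts, a device familiar from counterexamples in convex optimization [5].

**Theorem 3.** *For every sequence $\{\gamma_k\}$ satisfying (A3), there are a $C^\infty$ monotone map $\Phi$ on $Y=\{(s,u)\in\mathbb R\times\mathbb C:|s|\le1,\ |u|\le2\}$ and a starting point for which $\{z^k\}$ does not converge.*

*Proof.* Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi'(t)=e^{-1/t}$ for $t>0$. For coefficients $0<c_j\le2^{-j-1}$, define

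$$
\ell_j(s,r)=r-1-4^{-j}\big(2+(-1)^js\big),\qquad f(s,u)=\sum_{j\ge1}c_j\,\chi\big(\ell_j(s,|u|)\big).
$$

The function $f$ is convex. Near $Y$ it vanishes for $|u|\le1$ and is $C^\infty$. Let $\Phi(s,u)=(0,\mathrm iu)+\nabla f(s,u)$ and $y^0=(0,1)$.

First truncate the series at $j=J$. We claim that the iterates $(s_k,u_k)$ then satisfy $s_k=(-1)^J$ for large $k$. Write $r_k=|u_k|$ and $g_k=\sum_{j\le J}c_j\chi'(\ell_j(s_k,r_k))\in[0,\frac12]$. Then

$$
r_{k+1}=\min\Big\{2,\sqrt{(r_k-\gamma_kg_k)^2+\gamma_k^2r_k^2}\Big\},\qquad|s_{k+1}-s_k|\le\tfrac14\gamma_kg_k.
$$

Since $g_k=0$ when $r_k\le1$, induction gives $r_k-\gamma_kg_k\ge\frac12$. The square root therefore exceeds $r_k-\gamma_kg_k$ by an amount between $\gamma_k^2/20$ and $4\gamma_k^2$. Consequently $\lambda_k=\ell_J(s_k,r_k)$ satisfies

$$
\lambda_{k+1}\le\lambda_k-\tfrac12\gamma_kg_k+4\gamma_k^2\le\lambda_k-\tfrac12\gamma_kc_J\chi'(\lambda_k)+4\gamma_k^2.
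$$

As $\gamma_k\to0$ and $\sum\gamma_k=\infty$, we get $\limsup\lambda_k\le0$.

For $j<J$ we have $\ell_j\le\ell_J-4^{-J}$ on $Y$. So for large $k$ only the $J$th term is active. Also $r_k<2$ for large $k$, and then $r_{k+1}\ge r_k-\gamma_kg_k+\gamma_k^2/20$. By (A3), this forces $\sum\gamma_kg_k=\infty$. The claim follows because, for large $k$,

$$
(-1)^Js_{k+1}=\min\{1,\ (-1)^Js_k+4^{-J}\gamma_kg_k\}.
$$

Now choose the coefficients inductively. Given $c_1,\dots,c_J$, pick $m_J>m_{J-1}$ such that the first coordinate of the average satisfies $(-1)^Jz_1^{m_J}>\frac34$ for the truncated map. Finitely many iterates depend continuously on the map in the uniform norm. Hence $(-1)^Jz_1^{m_J}>\frac12$ for the full map, provided that $\sum_{j>J}c_j$ is small enough. Impose this bound on all later choices. The resulting sequence $\{z^k\}$ does not converge. $\square$

Among nonincreasing, vanishing and nonsummable stepsizes, Bruck's condition is therefore necessary as well as sufficient for convergence on all problems satisfying (A1)–(A2).

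**Theorem 4.** *For every rational $\alpha\in(0,\frac12)$, there are a problem in $\mathbb R^4$ satisfying (A1), (A2) and (A4), with polynomial $\Phi$, and a starting point with the following property. For every $a>0$ and $\gamma_k=\min\{1,a/k^\alpha\}$, the limit points of $\{z^k\}$ form a circle.*

*Proof.* Write $\alpha=p/(p+q)$ with positive integers $p$ and $q\ge p+2$, and set $m=2q-p-1>q$. For $(s,u)\in\mathbb C^2$ and $r=|u|^2$, let

$$
\Phi(s,u)=\big((r^m+\mathrm ir^q)s,\ (r^p+\mathrm i)u\big),\qquad Y=\Big\{|s|\le\tfrac1{m+q},\ |u|\le1\Big\}.
$$

On $Y$, the quadratic form of the Jacobian in a direction $(s',u')$ is at least

$$
r^m|s'|^2+r^p|u'|^2-2(m+q)|s|\,r^{q-1/2}|s'||u'|\ge\big(r^{m/2}|s'|-r^{p/2}|u'|\big)^2.
$$

So $\Phi$ is monotone. Start with $s_0\ne0$ and $u_0\ne0$. Then $r_{k+1}=\min\{1,\theta_kr_k\}>0$, where

$$
\theta_k=(1-\gamma_kr_k^p)^2+\gamma_k^2=1+\gamma_k^2\big(1-b_k(2-\gamma_kr_k^p)\big),\qquad b_k=r_k^p/\gamma_k.
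$$

If $b_k\ge1$, then $\theta_k\le1$. If $b_k<1$, then $\theta_kr_k\le2\gamma_k^{1/p}$. Hence $r_{k+1}=\theta_kr_k$ for large $k$, and

$$
\ln b_{k+1}-\ln b_k=p\ln\theta_k+O(1/k).
$$

These increments tend to zero, and $1/k=o(\gamma_k^2)$ because $\alpha<\frac12$. Fix $\eta>0$. For some $c_\eta>0$ and large $k$, the increment is at most $-c_\eta\gamma_k^2$ when $b_k\ge\frac12+\eta$, and at least $c_\eta\gamma_k^2$ when $b_k\le\frac12-\eta$. Since $\sum\gamma_k^2=\infty$, we get $b_k\to\frac12$. Therefore

$$
\gamma_kr_k^q=\frac{c+o(1)}k\quad\text{with }c=2^{-q/p}a^{1/\alpha},\qquad\sum_k\gamma_kr_k^m<\infty.
$$

The point $s_{k+1}$ is the projection of $\zeta_ks_k$ onto a disc centred at $0$, where $\zeta_k=1-\gamma_kr_k^m-\mathrm i\gamma_kr_k^q\ne0$. As $\sum\big|\ln|\zeta_k|\big|<\infty$, the modulus $|s_k|$ has a positive limit. The argument of $s_k$ has increments $-(c+o(1))/k$. So the limit points of $\{s_k\}$ form a circle.

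Moreover, for each $\eta\in(0,1)$, we have $s_j/s_k-(j/k)^{-\mathrm ic}\to0$ uniformly for $\eta k\le j\le k$. The indices $j<\eta k$ carry a fraction $\eta^{1-\alpha}+o(1)$ of the weight in $z^k$. Letting $\eta\to0$, we see that the first component of $z^k$ equals

$$
s_k\Big((1-\alpha)\int_0^1x^{-\alpha-\mathrm ic}\,dx+o(1)\Big)=s_k\Big(\frac{1-\alpha}{1-\alpha-\mathrm ic}+o(1)\Big).
$$

Every solution has $u=0$, as one sees by testing with $(s,0)$. By (2), the second component of $z^k$ tends to zero. $\square$

For $\alpha=1/4$, an exponent used in the experiments of [14], the map is

$$
\Phi(s,u)=\big((|u|^8+\mathrm i|u|^6)s,\ (|u|^2+\mathrm i)u\big).
$$

## 6 Conclusions

When its stepsizes are not square summable, the averaged projection method carries an upper-level problem of its own, which favours large orbits. With stepsizes $a/\sqrt k$ and under (A4), the iterates approach a single orbit that is stationary for this problem, and the averages converge to its centre. Theorems 3 and 4 mark the limits of this result. All our statements concern a fixed Tikhonov parameter, not the outer sequence of PATA.

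Rationality of the coefficients is used only to obtain inequality (9) below for the frequencies of $A$. That inequality is automatic when $\operatorname{rank}A\le2$, so in this case Theorem 2 holds for all semialgebraic data. We do not know whether this remains true in higher rank.

## Appendix

Let $\mathbb T$ be the closure of $\{e^{-tA}:t\in\mathbb R\}$. The first lemma is a standard quantitative form of Kronecker's theorem.

**Lemma 2.** *The set $\mathbb T$ is semialgebraic, and so is $K$ if the data are semialgebraic. If $A$ has algebraic entries, there is $\kappa>0$ such that, for $L\ge1$, every $U\in\mathbb T$ is within $CL^{-\kappa}$ of $\{e^{-tA}:0\le t\le L\}$.*

*Proof.* The claims about $\mathbb T$ are trivial if $A=0$. Otherwise, let $\pm\mathrm i\omega_j$ be the eigenvalues of $A$, and let $\beta_1,\dots,\beta_r$ be a $\mathbb Z$-basis of the additive group generated by the $\omega_j$. Then $e^{-tA}=\mathcal U(t\beta)$, where the entries of $\mathcal U(\varphi)$ are polynomials in $\cos\varphi_l$ and $\sin\varphi_l$. By Kronecker's theorem, $\mathbb T=\mathcal U(\mathbb R^r)$, which is semialgebraic. The claim about $K$ follows from (T1), because Proposition 1(i) gives

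$$
K=\{v:Uv\in\mathrm{SOL}(\Psi,Y)\ \ \forall U\in\mathbb T\}.
$$

If $A$ has algebraic entries, the $\beta_l$ are algebraic. For $m\in\mathbb Z^r\setminus\{0\}$, a fixed integer multiple of $\langle m,\beta\rangle$ is then a nonzero algebraic integer of bounded degree whose conjugates are $O(\|m\|)$. Their product has modulus at least one. Hence, for some integer $d$,

$$
|\langle m,\beta\rangle|\ge C^{-1}\|m\|^{-d}. \tag{9}
$$

Suppose that $\{t\beta:0\le t\le L\}$ misses a ball of radius $\eta\le1$ in $(\mathbb R/2\pi\mathbb Z)^r$. Put $J=d+r+1$. Rescaling a fixed smooth bump gives a function $f$ supported in this ball, with mean one and Fourier coefficients $|\hat f(m)|\le C(\eta\|m\|)^{-J}$. Then

$$
0=\frac1L\int_0^Lf(t\beta)\,dt\ge1-\sum_{m\ne0}\frac{2|\hat f(m)|}{L|\langle m,\beta\rangle|}\ge1-\frac C{L\eta^J}.
$$

Thus $\eta\le CL^{-1/J}$. The claim follows because $\mathcal U$ is Lipschitz. $\square$

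The flow $S_t$ is in general not semialgebraic, so (T2) cannot be applied to it directly. We work with time averages instead, as is done for subgradient methods in [6] and for general stochastic approximation in [7]. Monotonicity allows us to keep only the moments of order at most two. Define

$$
\Gamma\triangleq\{(y,w):w\in M(y),\ \|w\|\le R\},
$$

$$
\mathbf m(y,w)\triangleq(w,\ wy^\top+yw^\top),\qquad\psi(y,w)\triangleq\|y-P_Vy\|+\|P_Vw-Ay\|.
$$

The set $\Gamma$ is compact. A *family* consists of $N=n^2+n+2$ pairs $(y_i,w_i)\in\Gamma$ with weights $\lambda_i\ge0$ summing to one. We call it *balanced* if $\sum\lambda_i\mathbf m(y_i,w_i)=0$.

**Lemma 3.** *Under (A1)–(A2), every balanced family satisfies $\sum\lambda_i\psi(y_i,w_i)=0$. If also (A4) holds, then $A$ has algebraic entries.*

*Proof.* Discard the pairs of weight zero. Taking traces gives $\sum\lambda_i\langle w_i,y_i\rangle=0$. Since $\sum\lambda_iw_i=0$, it follows that $\sum\lambda_i\lambda_j\langle w_i-w_j,y_i-y_j\rangle=0$. By monotonicity, every term vanishes. For any convex weights $\mu_i$ and any $w\in M(y)$, we therefore have

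$$
\Big\langle\sum\mu_iw_i-w,\ \sum\mu_iy_i-y\Big\rangle=\sum\mu_i\langle w_i-w,y_i-y\rangle\ge0.
$$

By maximality, $\sum\mu_iw_i\in M(\sum\mu_iy_i)$. Put

$$
\bar y=\sum\lambda_iy_i,\qquad Z=\sum\lambda_i(y_i-\bar y)(y_i-\bar y)^\top,\qquad W=\sum\lambda_iw_i(y_i-\bar y)^\top.
$$

For small $c\in\mathbb R^n$, the weights $\mu_i=\lambda_i(1+\langle c,y_i-\bar y\rangle)$ give

$$
Wc\in M(\bar y+Zc).
$$

The matrix $W$ is skew-symmetric because the family is balanced. It vanishes on $\ker Z$, so it maps into $E=\operatorname{range}Z$. The linear equation $Z\dot c=-Wc$ on $E$ conserves $\langle Zc,c\rangle$. For small $c(0)\in E$, the curve $\bar y+Zc(t)$ is thus a trajectory defined on all of $\mathbb R$. Hence $K$ contains a neighbourhood of $\bar y$ in $\bar y+E$. It follows that $y_i\in\bar y+E\subseteq V$.

Since $0\in M(0)$, each $\langle w_i,y_i\rangle$ is nonnegative, and hence zero. For $v\in K$ we have $Av\in M(v)$, so

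$$
0\le\langle w_i-Av,y_i-v\rangle=-\langle w_i-Ay_i,v\rangle.
$$

The origin is interior to $K$ in $V$, so $P_Vw_i=Ay_i$. This proves the first claim.

For the second, we may assume $V\ne\{0\}$. Let $\Lambda$ be the set of pairs that have positive weight in some balanced family. If $\{e_j\}$ is an orthonormal basis of $V$ and $\eta>0$ is small, the pairs $\pm\eta(e_j,Ae_j)$ with equal weights are balanced. Together with the first claim, this shows that $V$ is the span of the differences $y-y'$ with $(y,w),(y',w')\in\Lambda$. It also shows that $A$ is the unique matrix such that

$$
A=AP_V,\qquad A(y-y')=P_V(w-w')\quad\text{for all }(y,w),(y',w')\in\Lambda.
$$

Balancedness and these descriptions are unaffected by translating $y$. In the original coordinates they define $A$ by a first-order formula with rational coefficients. By (T1), each entry of $A$ is algebraic. $\square$

**Lemma 4.** *Under (A1), (A2) and (A4), there is $\kappa>0$ such that $\Omega(T)\le CT^{-\kappa}$ for $T\ge1$.*

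*Proof.* It suffices to consider large $T$. Let $y(t)$ be a trajectory and $w=-\dot y$. All constants below are independent of $y(0)$.

Since $\mathbf m(y,w)=-\frac d{dt}(y,yy^\top)$, the mean of $\mathbf m$ over $[0,T]$ is $O(1/T)$. By Carathéodory's theorem, the mean of $(\mathbf m,\psi)$ over $[0,T]$ equals its weighted mean over some family. The families form a compact semialgebraic set. Lemma 3 and (T2) therefore give $\kappa_1\in(0,\frac12)$ such that

$$
\frac1T\int_0^T\psi(y,w)\,dt\le CT^{-2\kappa_1}.
$$

Put $L=T^{\kappa_1}$ and $\varepsilon=L^{-1/4}$. The interval $[0,T]$ contains at least $T/(2L+2)$ nonoverlapping intervals of length $L+1$. On one of them, say $I=[\bar t,\bar t+L+1]$, we have $\int_I\psi\le C/L=C\varepsilon^4$.

The derivative of $P_Ve^{tA}y(t)$ has norm $\|Ay-P_Vw\|$, so this function varies by at most $C\varepsilon^4$ on $I$. The function $\|y-P_Vy\|$ is $R$-Lipschitz and has integral at most $C\varepsilon^4$ over $I$, so it is at most $C\varepsilon^2$ there. With $\bar y=y(\bar t)$, we obtain

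$$
\|y(\bar t+t)-e^{-tA}\bar y\|\le C\varepsilon^2\qquad(0\le t\le L+1). \tag{10}
$$

Fix $t\in[\bar t,\bar t+L]$. By (10), $y(t+\varepsilon)=y(t)-\varepsilon Ay(t)+O(\varepsilon^2)$, and so $\int_t^{t+\varepsilon}(w-Ay)=O(\varepsilon^2)$. Since $w-Ay\in\Psi(y)+N_Y(y)$, for every $p\in Y$ and almost every $s$ we have

$$
\langle\Psi(p),y(s)-p\rangle\le\langle w(s)-Ay(s),y(s)-p\rangle.
$$

Average this over $s\in[t,t+\varepsilon]$, replacing $y(s)-p$ by $y(t)-p$ at a cost of $O(\varepsilon)$. The result is $\langle\Psi(p),y(t)-p\rangle\le C\varepsilon$.

Now consider

$$
g(x)=\operatorname{dist}(x,Y)+\max\Big\{0,\ \max_{p\in Y}\langle\Psi(p),x-p\rangle\Big\},\qquad\bar g(x)=\max_{U\in\mathbb T}g(Ux).
$$

Both functions are Lipschitz and semialgebraic. By Minty's lemma, $g$ vanishes exactly on $\mathrm{SOL}(\Psi,Y)$, so $\bar g$ vanishes exactly on $K$. The previous estimate and (10) give $g(e^{-tA}\bar y)\le C\varepsilon$ for $0\le t\le L$. By Lemmas 2 and 3, $\bar g(\bar y)\le C(\varepsilon+L^{-\kappa_2})$ for some $\kappa_2>0$.

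Applying (T2) on $Y$ yields $\operatorname{dist}(\bar y,K)\le CT^{-\kappa}$ for some $\kappa>0$. Finally, $\operatorname{dist}(y(t),K)$ is nonincreasing, because $S_t$ is nonexpansive and preserves $K$. $\square$

*Proof of Proposition 3.* Let $1\le T\le t_k$, and let $l$ be the largest index with $t_l\le t_k-T$. Then $T\le t_k-t_l\le T+1$. Let $\hat y$ be the piecewise linear curve with $\hat y(t_j)=y^j$, and let $y(t)=S_{t-t_l}y^l$.

On $(t_j,t_{j+1})$, the point $\hat y$ is within $R\gamma_j$ of $y^{j+1}$. The vector $-\hat y'$ has norm at most $R$ and belongs to $\Phi(y^j)+N_Y(y^{j+1})$, so it is within $C\gamma_j$ of $M(y^{j+1})$. Monotonicity of $M$ gives $\frac d{dt}\|\hat y-y\|^2\le C\gamma_l$ almost everywhere on $[t_l,t_k]$. Hence

$$
d_k\le\Omega(T)+C\sqrt{\gamma_lT}.
$$

Letting $k\to\infty$ and then $T\to\infty$ proves the first claim. For the second, $t_k\sim2a\sqrt k$, so the choice $T=k^{1/4}$ gives $l/k\to1$. By Lemma 4, $d_k\le C(k^{-\kappa/4}+k^{-1/8})$. $\square$
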